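\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf The Exact Uniform-in-Time Error of the Mean Field Approximation for Single-Integrator Games with Multiplicative Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper compares, over the whole time axis, the mean field trajectories of a consensus game with those of an exact $N$-player Nash equilibrium. The agents are the scalar integrators with control-dependent noise of Wang, Ni and Zhang. The discount rate is $\rho>0$, the control weight satisfies their convexity condition $r>-(1+\sqrt{1+\rho})^{-2}$, and the initial states are i.i.d., bounded and nonconstant. For large $N$ we construct a linear feedback equilibrium and show that it reaches consensus almost surely. Its largest distance from the mean field trajectory, for a given agent, has order $N^{-1/2}$ in probability when $r$ exceeds the mean-square consensus threshold $-1/(2\rho+4)$, and order $(\log N/N)^{1/2}$ at the threshold. Below the threshold the order is $(N^{1-\alpha}\log\log N)^{1/\alpha}$ for an explicit $\alpha\in(1,2)$, and the rescaled distance has a Fr\'echet limit with a closed-form constant. In that range the consensus value has $\alpha$-stable fluctuations, which are produced in a window of width $\sqrt{\log N}$ at a time of order $\log N$.

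\section{Introduction}

Mean field games \cite{HCM07}, \cite{LL07} replace a game of $N$ players by a control problem for one player facing a deterministic environment. One way to justify the replacement is to show that exact equilibria of the finite game are close to the mean field solution. On a finite horizon, with uncontrolled noise and a smooth master equation, convergence was proved in \cite{CDLL19}, and Gaussian fluctuations of order $N^{-1/2}$ were obtained in \cite{DLR19}. Finite-horizon rates with controlled volatility are given in \cite{BH26}. For exact equilibria of linear-quadratic (LQ) games, see \cite{CFS15} for an explicit solution, \cite{CS24} for indefinite weights, and \cite{CR24} for long horizons.

Consensus concerns the limit $t\to\infty$, so finite-horizon estimates do not describe it. For prescribed protocols with multiplicative noises, consensus conditions were found in \cite{NL13} and \cite{LWZ14}. The latter work bounds the variance of the consensus value under mean-square stability, and shows that almost sure consensus needs less. Closely related dynamics occur in consensus-based optimization, where \cite{GHKV25} proves propagation of chaos at the rate $N^{-1/2}$, uniformly in time, when the noise is small enough. These error bounds rest on the decay of second moments.

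Wang, Ni and Zhang \cite{WNZ19} studied LQ mean field games with control-dependent noise. Their single-integrator model allows a negative control weight $r$ and has two thresholds $r_*<r_c<0$. The decentralized strategies form an $\varepsilon$-Nash equilibrium for $r>r_*$, and they yield mean-square consensus for $r>r_c$. Between the thresholds, the optimal gain is so large that second moments grow exponentially, although almost every path converges. This raises the question studied here. If the agents play an exact equilibrium, what do they agree on, and how far do they ever move from their mean field trajectories?

Section \ref{s2} states the problem. In Section \ref{s3} we construct an exact equilibrium and approximate it by a system without feedback through the mean. Section \ref{s4} contains the limit theorems, Section \ref{s5} gives an example, and Section \ref{s6} discusses their scope.

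For the scalar model with $r>r_*$ and i.i.d., bounded, nonconstant initial states, we obtain the following.
(i) For large $N$ there is a linear feedback Nash equilibrium, and it reaches consensus almost surely.
(ii) The consensus value has Gaussian fluctuations for $r\ge r_c$ and $\alpha$-stable fluctuations, $1<\alpha<2$, for $r<r_c$. In the second case we also identify when they arise.
(iii) We find the exact order in probability of the uniform-in-time error of an agent for every $r>r_*$. For $r<r_c$ it exceeds the error of the consensus value by a factor $(\log\log N)^{1/\alpha}$, and we compute its limit law. Thus the order $N^{-1/2}$ holds uniformly in time if and only if $r>r_c$.
To our knowledge, neither the limit laws for $r<r_c$ nor the rate in (iii) have been obtained before for Nash equilibria or for consensus protocols.

Several ingredients come from elsewhere. The inverse gamma law that we use is Dufresne's \cite{D90}, and it also appears in the mean field model of \cite{BM00}. Stable limits for sums of independent random products are treated in \cite{K09}, and anomalous powers of $N$ for globally coupled random multipliers were derived nonrigorously in \cite{VLP21}. The Gaussian time window is the one known for ruin times \cite{S55}. For stationary random linear recursions, Fr\'echet limits of maxima are due to \cite{HRRV89}, and the expression of a tail constant through the gain in the critical moment is due to \cite{G91}. Our input is not stationary and has the same tail index as the recursion it drives, which is the source of the factor $\log\log N$. We handle it with a perturbed test function, a standard averaging device \cite{K84}.

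Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_q$ is the norm of $L^q(\PP)$. The symbol $\Rightarrow$ means convergence in distribution as $N\to\infty$, and $\Phi$ is the standard normal distribution function. We write $Y_N=O_P(b_N)$ if $\lim_{z\to\infty}\limsup_N\PP(|Y_N|>zb_N)=0$, and $Y_N\asymp_P b_N$ if also $1/Y_N=O_P(1/b_N)$. The letter $c$ stands for positive constants that do not depend on $N$, and $N$ is always taken large enough.

\section{Problem Formulation}\label{s2}

There are $N$ agents with scalar states
\begin{equation}\label{dyn}
dx_i(t)=u_i(t)dt+u_i(t)dW_i(t),\qquad i=1,\dots,N,
\end{equation}
where the $W_i$ are independent standard Brownian motions. With $x^{(N)}=\frac1N\sum_jx_j$, agent $i$ minimizes
\begin{equation}\label{cost}
J_i=\E\int_0^\infty e^{-\rho t}\big\{|x_i(t)-x^{(N)}(t)|^2+r|u_i(t)|^2\big\}dt .
\end{equation}
A control is admissible if it is progressively measurable for the filtration of all initial states and noises, and $\E\int_0^\infty e^{-\rho t}u_i^2dt<\infty$. A set of feedback laws is a \emph{feedback Nash equilibrium} if it generates admissible controls and no agent can lower its cost by another admissible control while the others keep their feedback laws.

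Two assumptions are in force throughout.

\textbf{A1)} The $x_i(0)$ are independent of the noises and i.i.d., with a bounded nonconstant law that does not depend on $N$. We write $\bar x_0=\E x_i(0)$, $\zeta_i=x_i(0)-\bar x_0$ and $\zeta=\zeta_1$.

\textbf{A2)} $\rho>0$ and $r>r_*:=-(1+\sqrt{1+\rho})^{-2}$.

Assumption \textbf{A2)} is the convexity condition of \cite[Lemma 4.2]{WNZ19}. By that lemma, the larger root $p$ of $\rho p=1-p^2/(p+r)$, which is positive, satisfies
\begin{equation}\label{gain}
p+r>0,\qquad \rho+2k-k^2>0,\qquad\text{where } k:=\frac{p}{p+r}.
\end{equation}
The decentralized strategies $\hat u_i=-k(\hat x_i-\bar x_0)$ of \cite{WNZ19} give the mean field trajectories
\[
\hat x_i(t)=\bar x_0+\zeta_i\exp\big[-kW_i(t)-(k+k^2/2)t\big],
\]
which converge to $\bar x_0$ almost surely.

\textbf{Problem (P).} \emph{Find a feedback Nash equilibrium of (\ref{dyn})--(\ref{cost}). For its trajectories $x_i$, determine the behavior as $N\to\infty$ of $\lim_{t\to\infty}x_i(t)$ and of the uniform error
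\[
D_i=\sup_{t\ge0}|x_i(t)-\hat x_i(t)|,
\]
where $x_i$ and $\hat x_i$ have the same initial state and the same noise $W_i$.}

The answer is expressed through
\begin{equation}\label{par}
\beta=\frac2k,\qquad \alpha=1+\beta,\qquad
a_N=\begin{cases}N^{-1/2},&\alpha>2,\\ (\log N/N)^{1/2},&\alpha=2,\\ N^{1/\alpha-1}=N^{-2/(k+2)},&\alpha<2.\end{cases}
\end{equation}

\begin{remark}\label{rk}
The equation for $p$ gives $p=1/(\rho+k)$, hence $r=(1-k)/(k(\rho+k))$. This function of $k$ decreases from $+\infty$ to $r_*$ on $(0,1+\sqrt{1+\rho})$. At $k=2$ it equals $r_c:=-1/(2\rho+4)$, the mean-square consensus threshold of \cite[Theorem 4.11]{WNZ19}. The three cases in (\ref{par}) are therefore $r>r_c$, $r=r_c$ and $r_*<r<r_c$.
\end{remark}

\section{Equilibrium Design and Analysis}\label{s3}

\subsection{An exact feedback equilibrium}

As in \cite{CFS15}, we look for feedback proportional to $y_i:=x_i-x^{(N)}$. Since the noise depends on the controls, the value function must also contain the dispersion of the other agents.

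\begin{proposition}\label{nash}
Let \textbf{A1)}--\textbf{A2)} hold. For all large $N$ there is a gain $k_N=k+O(1/N)$ such that
\begin{equation}\label{fb}
u_i=-k_N(x_i-x^{(N)}),\qquad i=1,\dots,N,
\end{equation}
is a feedback Nash equilibrium.
\end{proposition}

\emph{Proof.} The proof is in Appendix \ref{appA}. \hfill$\Box$

From now on $x_i$ denotes the trajectory under (\ref{fb}). The only property of the gain that we use is $k_N=k+O(1/N)$.

\subsection{Approximation on the whole time axis}

In the proofs we translate the states so that $\bar x_0=0$, and we use $k^2t$ as the new time variable. This changes neither $D_i$ nor the limits as $t\to\infty$ relative to $\bar x_0$. Put
\[
B_i(t)=-kW_i(t/k^2),\qquad S_i(t)=B_i(t)-\beta t/2,\qquad Z_i(t)=e^{B_i(t)-\alpha t/2}.
\]
The $B_i$ are independent standard Brownian motions, and $dZ_i=Z_idS_i$. With $m=x^{(N)}$ and $\vartheta_N=k_N/k=1+O(1/N)$, we have in the new time
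\begin{equation}\label{sys}
\hat x_i=\zeta_iZ_i,\qquad dy_i=\vartheta_Ny_idS_i-dm,\qquad dm=\frac{\vartheta_N}{N}\sum_jy_jdB_j .
\end{equation}

Fix a number $n_0\ge0$ of tagged agents. We approximate $m$ and $y_i-\hat x_i$ by
\begin{align}
&\tilde m=\frac1N\sum_{j>n_0}\zeta_jM_j,\qquad M_j(t)=1+\int_0^tZ_jdB_j=Z_j(t)+\frac\beta2\int_0^tZ_jds,\label{mt}\\
&d\tilde e_i=\tilde e_idS_i-d\tilde m,\qquad \tilde e_i(0)=-\tilde m(0),\qquad i\le n_0.\label{et}
\end{align}

\begin{lemma}\label{red}
Let \textbf{A1)}--\textbf{A2)} hold. For all large $N$, the states $x_1(t),\dots,x_N(t)$ converge almost surely to a common random limit $x_N^*$, and $\tilde e_i(t)\to0$ almost surely. Moreover, for $i\le n_0$,
\[
\E\sup_t|m-\tilde m|=o(a_N),\qquad \E\sup_t|x_i-\hat x_i-\tilde m-\tilde e_i|=o(a_N).
\]
\end{lemma}

\emph{Proof.} The proof is in Appendix \ref{appA}. \hfill$\Box$

We shall often use Lenglart's domination inequality \cite{L77} in the following form. Suppose $0\le Y\le A+\mathcal M$, where $A\geq0$ is continuous, adapted and nondecreasing, and $\mathcal M$ is a continuous local martingale starting at $0$. Then
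\begin{equation}\label{len}
\PP\big(\sup_tY(t)>z\big)\le \PP\big(A(\infty)\ge z'\big)+z'/z,\qquad z,z'>0 .
\end{equation}
Indeed, $z'+\mathcal M$, stopped when $A\ge z'$, is a nonnegative supermartingale. Thus $A(\infty)=O_P(b_N)$ implies $\sup_tY=O_P(b_N)$.

\begin{lemma}\label{qv}
Under \textbf{A1)}--\textbf{A2)}, $\tilde m(0)^2+\langle\tilde m\rangle_\infty=O_P(a_N^2)$ and $\sup_t|\tilde m|=O_P(a_N)$.
\end{lemma}

\emph{Proof.} The process $\log Z_j$ is a Brownian motion with drift $-\alpha/2$. Its hitting probabilities and Green function give, for $b>1$,
\begin{equation}\label{green}
\PP\big(\sup_tZ_j\ge b\big)=b^{-\alpha},\qquad
\E\int_0^\infty Z_j^2\one_{\{Z_j\le b\}}dt=\frac2\alpha\int_{-\infty}^{\log b}e^{2z}\min(1,e^{-\alpha z})dz .
\end{equation}
Take $b=RN^{1/\alpha}$ with $R>1$. Outside an event of probability at most $R^{-\alpha}$, no $Z_j$ reaches $b$. In each of the three cases of (\ref{par}), the last integral is at most $c_RNa_N^2$. Since $\langle\tilde m\rangle_\infty=N^{-2}\sum_{j>n_0}\zeta_j^2\int_0^\infty Z_j^2dt$ and $\E\tilde m(0)^2\le c/N$, Markov's inequality gives the first claim. The second follows from (\ref{len}) with $Y=\tilde m^2$. \hfill$\Box$

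\section{The consensus value and the uniform error}\label{s4}

We first treat the population average, and then the individual trajectories.

\subsection{The law of the consensus value}

For $\alpha<2$, let $\mathcal S$ be the mean-zero $\alpha$-stable L\'evy process whose L\'evy measure $\nu$ is given by
\[
\nu\{x:\pm x>z\}=\frac{\beta^\alpha\,\E\zeta_\pm^\alpha}{\Gamma(\alpha+1)}\,z^{-\alpha},\qquad z>0,
\]
where $\zeta_\pm=\max(\pm\zeta,0)$.

\begin{theorem}\label{val}
Let \textbf{A1)}--\textbf{A2)} hold, and let $x_N^*$ be the consensus value of the equilibrium (\ref{fb}).

i) If $r>r_c$, then $(x_N^*-\bar x_0)/a_N\Rightarrow\mathcal N\big(0,\frac{2}{2-k}\E\zeta^2\big)$.

ii) If $r=r_c$, then $(x_N^*-\bar x_0)/a_N\Rightarrow\mathcal N\big(0,\frac12\E\zeta^2\big)$.

iii) If $r<r_c$, then $(x_N^*-\bar x_0)/a_N\Rightarrow\mathcal S(1)$. More precisely, in the original time of (\ref{dyn}) put
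\[
t_N(z)=\frac{2}{(k+2)^2}\Big(\log N+z\sqrt{2\log N}\Big),\qquad -\infty<z\le\infty .
\]
Then the finite-dimensional distributions of $z\mapsto\big(x^{(N)}(t_N(z))-\bar x_0\big)/a_N$ converge to those of $z\mapsto\mathcal S(\Phi(z))$.
\end{theorem}

\emph{Proof.} By Lemma \ref{red} with $n_0=0$, we may replace $m$ by $\tilde m$. Dufresne's identity \cite{D90} states that $\int_0^\infty e^{B(t)-\alpha t/2}dt$ has the law of $2/G_\alpha$, where $G_\alpha$ has density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$. By (\ref{mt}), $M_j(\infty)$ has the law of $\beta/G_\alpha$, and so has mean one. The ratio $\PP(G_\alpha<x)/x^\alpha$ is bounded and tends to $1/\Gamma(\alpha+1)$ as $x\to0$. Dominated convergence yields
\begin{equation}\label{tail}
\lim_{z\to\infty}z^\alpha\,\PP\big(\pm\zeta_jM_j(\infty)>z\big)=\frac{\beta^\alpha\,\E\zeta_\pm^\alpha}{\Gamma(\alpha+1)} .
\end{equation}

i)--ii) The variables $\zeta_jM_j(\infty)$ are i.i.d.\ and centered. For $\alpha>2$ their variance is $\frac{\beta}{\beta-1}\E\zeta^2=\frac{2}{2-k}\E\zeta^2$. For $\alpha=2$, (\ref{tail}) shows that their second moment truncated at $z$ is asymptotic to $\E\zeta^2\log z$. Both claims follow from the central limit theorem for the domain of attraction of the normal law \cite[Section XVII.5]{F71}.

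iii) Put $L=\log N$, $n=L^{1/4}$ and $b=(N/n)^{1/\alpha}$. Let $T_j$ be the first time that $Z_j=b$, so that $\PP(T_j<\infty)=n/N$. Conditionally on being finite, $T_j$ is distributed as the hitting time of $\log b$ by a Brownian motion with drift $\alpha/2$. Its conditional density is
\[
\frac{\log b}{\sqrt{2\pi t^3}}\exp\Big[-\frac{(\log b-\alpha t/2)^2}{2t}\Big]\le \frac c{\sqrt L}.
\]
This law is asymptotically normal, with mean $2(L-\log n)/\alpha^2$ and variance $8(L-\log n)/\alpha^4$. In the new time, $t_N(z)$ becomes $t=2(L+z\sqrt{2L})/\alpha^2$. Write $H_j(z)=\{T_j<t\}$. Then $\PP(H_j(z))=\frac nN(\Phi(z)+o(1))$.

By the strong Markov property,
\[
M_j(t)=M_j(t\wedge T_j)+b\one_{H_j(z)}\big(M_j'(t-T_j)-1\big),
\]
where $M'_j$ is a copy of $M_j$ independent of $(\zeta_j,T_j)$. Insert this into $\tilde m(t)/a_N=N^{-1/\alpha}\sum_j\zeta_jM_j(t)$. By (\ref{green}), the first terms contribute a centered variable of variance at most $cN^{1-2/\alpha}b^{2-\alpha}=cn^{1-2/\alpha}\to0$.

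The Markov property also gives $\E|M_j(\infty)-M_j(s)|\le2\E Z_j(s)=2e^{-\beta s/2}$. With the density bound, this shows that replacing every $M'_j(t-T_j)$ by $M'_j(\infty)$ changes the sum by at most $cn^{1-1/\alpha}L^{-1/2}\to0$ in $L^1$. Up to an error that tends to zero in probability, $\tilde m(t)/a_N$ therefore equals
\begin{equation}\label{thin}
n^{-1/\alpha}\sum_j\one_{H_j(z)}\eta_j,\qquad \eta_j=\zeta_j(M_j'(\infty)-1).
\end{equation}

The $\eta_j$ are centered and have the tails (\ref{tail}). By the stable limit theorem \cite[Section XVII.5]{F71}, $n(\E e^{\mathrm i\lambda n^{-1/\alpha}\eta_j}-1)\to\psi(\lambda)$, the characteristic exponent of $\mathcal S$. Take $-\infty=z_0<z_1<\dots<z_l\le\infty$, with $H_j(z_0)$ empty. The joint characteristic function of the increments of (\ref{thin}) is
\[
\Big(1+\frac1N\sum_{s=1}^l\big(\Phi(z_s)-\Phi(z_{s-1})\big)\psi(\lambda_s)+o(1/N)\Big)^N .
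\]
It converges to the joint characteristic function of the increments of $\mathcal S\circ\Phi$. \hfill$\Box$

\subsection{The uniform error of an agent}

Since $\hat x_i(t)\to\bar x_0$, we always have $D_i\ge|x_N^*-\bar x_0|$. The main result shows that this bound has the right order exactly when $r\ge r_c$. Define
\begin{equation}\label{K}
K_\alpha=\frac{\cosh(\pi\beta/2)}{\pi\,\Gamma(\alpha+1)}\,\Big|\Gamma\Big(1+\frac{1+\mathrm i}{2}\beta\Big)\Big|^2,\qquad \mathrm i=\sqrt{-1}.
\end{equation}

\begin{theorem}\label{main}
Let \textbf{A1)}--\textbf{A2)} hold, and let the agents play the equilibrium (\ref{fb}).

i) If $r\ge r_c$, then $D_i\asymp_P a_N$ for each fixed $i$.

ii) If $r<r_c$, then for every fixed $n_0\ge1$ and $z_1,\dots,z_{n_0}>0$,
\[
\lim_{N\to\infty}\PP\Big(D_i\le z_i\Big(\frac{\log\log N}{N^{\alpha-1}}\Big)^{1/\alpha}\ \text{for all } i\le n_0\Big)
=\prod_{i=1}^{n_0}\exp\big(-K_\alpha\,\E|\zeta|^\alpha\,z_i^{-\alpha}\big).
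\]
\end{theorem}

Part ii) rests on two lemmas, proved in Appendices \ref{appB} and \ref{appC}. To state them, let $\alpha<2$ and $\ell=\log\log N$, and put
\[
v_j=N^{-1/\alpha}\zeta_jZ_j\quad(j>n_0),\qquad \sigma=\|v\|,\qquad \delta=1-\max_jv_j^2/\sigma^2 .
\]
We disregard the event that all $\zeta_j$, $j>n_0$, vanish. It is determined at time zero and its probability tends to zero. Off this event $\sigma(t)>0$ for all $t$. The rescaled responses $X_i=\tilde e_i/a_N$ satisfy
\begin{equation}\label{X}
dX_i=X_idS_i-\sum_{j>n_0}v_jdB_j .
\end{equation}
Both $X_i(0)$ and $\sigma(0)$ are $O_P(N^{1/2-1/\alpha})$, so they tend to zero in probability. For fixed large $N$, both $X_i(t)$ and $\sigma(t)$ tend to zero almost surely as $t\to\infty$.

The function $|x|^\alpha$ has a locally absolutely continuous derivative, so It\^o's formula applies to it. Because $\beta=\alpha-1$, the drift terms proportional to $|X_i|^\alpha$ cancel, and
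\begin{equation}\label{I}
|X_i|^\alpha-I_i\ \text{ is a local martingale, where }\ I_i(t)=\frac{\alpha\beta}2\int_0^t|X_i|^{\alpha-2}\sigma^2ds .
\end{equation}

\begin{lemma}\label{drv}
Let \textbf{A1)}--\textbf{A2)} hold and $r<r_c$. Then
\[
\sup_t\sigma=O_P(1),\qquad \int_0^\infty\sigma^\alpha\delta\,dt=O_P(1),\qquad
\int_0^\infty\sigma^\alpha dt=\frac{\E|\zeta|^\alpha}{\alpha^2}\,\ell+O_P(\sqrt\ell).
\]
\end{lemma}

\begin{lemma}\label{avg}
Let \textbf{A1)}--\textbf{A2)} hold and $r<r_c$. Then $I_i(\infty)=K_\alpha\E|\zeta|^\alpha\,\ell+O_P(\sqrt\ell)$ for $i\le n_0$.
\end{lemma}

\begin{remark}
The lemmas can be read as follows. About $n$ agents make an excursion of size $(N/n)^{1/\alpha}$, and each excursion disturbs the tagged agent through the mean. Every dyadic range of $n$ adds about the same amount to $I_i$. The excursions fall in a time window of width $\sqrt{\log N}$, so for $n\gg\sqrt{\log N}$ they overlap and largely cancel. The number of ranges that count is therefore of order $\log\log N$.
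\end{remark}

\emph{Proof of Theorem \ref{main}.} i) Take $n_0\ge i$. Here $\beta\ge1$, and by (\ref{et}) the finite variation part of $d\tilde e_i^2$ is $(1-\beta)\tilde e_i^2dt+d\langle\tilde m\rangle\le d\langle\tilde m\rangle$. Lemma \ref{qv} and (\ref{len}) give $\sup_t|\tilde e_i|=O_P(a_N)$. Lemmas \ref{red} and \ref{qv} then give $D_i=O_P(a_N)$. The lower bound follows from $D_i\ge|x_N^*-\bar x_0|$ and Theorem \ref{val}.

ii) By Lemmas \ref{red} and \ref{qv}, $D_i/a_N=\sup_t|X_i|+O_P(1)$. Put $b_i=z_i^\alpha\ell$, and let $\tau$ be the first time that $|X_i|^\alpha\ge b_i$ for some $i\le n_0$. The claimed limit is continuous in the $z_i$, so it suffices to show that $\PP(\tau=\infty)$ converges to it.

Let $\tau'$ be the first time that $\int_0^t\sigma^2ds\ge\ell$, or that $I_i\ge(K_\alpha\E|\zeta|^\alpha+1)\ell$ for some $i$. Since $\int_0^\infty\sigma^2dt=\langle\tilde m\rangle_\infty/a_N^2$, Lemmas \ref{qv} and \ref{avg} give $\PP(\tau'<\infty)\to0$. Define
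\[
F_i=\big(1-|X_i|^\alpha/b_i\big)e^{I_i/b_i},\qquad F=\one_{\{\tau>0\}}\prod_{i\le n_0}F_i .
\]
On $\{\tau>0\}$ we have $0\le F_i\le c$ up to time $\tau\wedge\tau'$. Also $\E F(0)\to1$.

By (\ref{I}), the finite variation part of $dF_i$ is $-b_i^{-2}e^{I_i/b_i}|X_i|^\alpha dI_i$. Before $\tau\wedge\tau'$ its absolute value is at most $c\ell^{-2}|X_i|^{2\beta}\sigma^2dt$. For $i\ne i'$, (\ref{X}) gives $|d\langle F_i,F_{i'}\rangle|\le c\ell^{-2}|X_iX_{i'}|^\beta\sigma^2dt$ on the same interval. The finite variation part of $F$ on $[0,\tau\wedge\tau']$ thus has total variation at most
\[
c\,\ell^{-2}\,\ell^{2\beta/\alpha}\,\ell=c\,\ell^{1-2/\alpha}\longrightarrow0 .
\]
The stopped martingale part is then bounded, and $\E F(\tau\wedge\tau')\to1$.

On $\{\tau<\infty=\tau'\}$ we have $F(\tau)=0$. On $\{\tau=\tau'=\infty\}$ we have $F(\infty)=\exp(\sum_iI_i(\infty)/b_i)$, because $X_i(t)\to0$. By Lemma \ref{avg} and bounded convergence,
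\[
\PP(\tau=\infty)\exp\Big(K_\alpha\E|\zeta|^\alpha\sum_iz_i^{-\alpha}\Big)\longrightarrow1,
\]
as required. \hfill$\Box$

\begin{remark}
On a fixed bounded time interval the error is $O(N^{-1/2})$ in $L^2$ for every $r>r_*$. This follows from the proof of Lemma \ref{red} with $q=2$, since no contraction is needed over finitely many unit intervals. The transition at $r_c$ is therefore invisible on any fixed horizon.
\end{remark}

\section{An example}\label{s5}

Take $\rho=15$, so that $r_*=-1/25$ and $r_c=-1/34$. The decentralized strategies are an $\varepsilon$-Nash equilibrium for each of the three weights below \cite[Theorem 4.6]{WNZ19}. Remark \ref{rk} and Theorems \ref{val} and \ref{main} give the following orders.

\begin{center}
\begin{tabular}{c|c|c|l|l}
$r$&$k$&$\alpha$&error of the consensus value&uniform error $D_i$\\ \hline
$0$&$1$&$3$&$N^{-1/2}$, Gaussian&$N^{-1/2}$\\
$-1/34$&$2$&$2$&$(\log N/N)^{1/2}$, Gaussian&$(\log N/N)^{1/2}$\\
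$-3/76$&$4$&$3/2$&$N^{-1/3}$, $\frac32$-stable&$N^{-1/3}(\log\log N)^{2/3}$, Fr\'echet
\end{tabular}
\end{center}

In the last row $K_{3/2}\approx0.242$, and the consensus value is decided near time $(\log N)/18$. In general, the exponent $2/(k+2)$ decreases to $2/(3+\sqrt{1+\rho})$ as $r\downarrow r_*$. Every exponent in $(0,1/2)$ therefore occurs for some $\rho$ and $r$ satisfying \textbf{A2)}.

\section{Concluding remarks}\label{s6}

For the scalar integrator game under \textbf{A1)}--\textbf{A2)}, the equilibrium (\ref{fb}) reaches consensus on both sides of the mean-square threshold of \cite{WNZ19}. What changes at the threshold is the accuracy of the mean field description. Below it, the consensus value has an $\alpha$-stable error, and the largest errors of finitely many agents are asymptotically independent Fr\'echet variables of a larger order. We have not studied whether other feedback equilibria exist. The vector integrators of \cite[Section 4.2]{WNZ19} are also left open. There the geometric Brownian motions become products of random matrices, and the explicit test function of Appendix \ref{appC} is not available.

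\appendix

\section{Proofs of Proposition \ref{nash} and Lemma \ref{red}}\label{appA}

\emph{Proof of Proposition \ref{nash}.} We work in the original time. Let $h=1/N$ and $h'=1/(N-1)=h/(1-h)$. Suppose that the agents $j\ne i$ use $u_j=-\kappa y_j$ and agent $i$ uses an admissible $u$. Put
\[
\bar x_{-i}=h'\sum_{j\ne i}x_j,\qquad w=x_i-\bar x_{-i},\qquad V=\sum_{j\ne i}(x_j-\bar x_{-i})^2 .
\]
Then $y_i=(1-h)w$ and $\Sigma:=\sum_{j\ne i}y_j^2=V+h(1-h)w^2$. By It\^o's formula, the drifts of $w^2$ and $V$ are, respectively,
\begin{equation}\label{drifts}
2w(u-\kappa hw)+u^2+\kappa^2h'^2\Sigma\qquad\text{and}\qquad-2\kappa V+\kappa^2(1-h')\Sigma .
\end{equation}
For unknowns $P,Q$, set $\kappa=P/((1-h)(P+r))$ and $\Theta=\kappa^2(h'^2P+(1-h')Q)$, and consider
\begin{equation}\label{ric}
(\rho+2\kappa h)P-(1-h)^2+\frac{P^2}{P+r}-h(1-h)\Theta=0,\qquad(\rho+2\kappa)Q-\Theta=0 .
\end{equation}
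At $h=0$ this system has the solution $(P,Q)=(p,0)$. Its Jacobian in $(P,Q)$ at that point is $\rho+2k-k^2$ times the identity, which is invertible by (\ref{gain}). The implicit function theorem gives a solution for small $h$, with $P+r>0$ and $k_N:=\kappa=k+O(h)$.

By (\ref{drifts}) and (\ref{ric}), the process $\Psi=Pw^2+QV$ satisfies
\[
(\text{drift of }\Psi)-\rho\Psi+y_i^2+ru^2=(P+r)(u+k_Ny_i)^2 .
\]
By (\ref{gain}) and (\ref{drifts}), for large $N$ the drift of $w^2+V$ is at most $\rho'(w^2+V)+cu^2$ with some $\rho'<\rho$. Hence $\E\int_0^\infty e^{-\rho t}(w^2+V)dt<\infty$, and $e^{-\rho T}\E|\Psi(T)|\to0$ along a sequence $T\to\infty$. The states have square integrable suprema on bounded intervals, so we may take expectations in It\^o's formula for $e^{-\rho t}\Psi$. This gives
\[
J_i=\E\Psi(0)+(P+r)\,\E\int_0^\infty e^{-\rho t}(u+k_Ny_i)^2dt .
\]
It remains to check that the minimizer $u=-k_Ny_i$ is admissible. Under (\ref{fb}),
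\[
\E\|y(t)\|^2=e^{((1-h)k_N^2-2k_N)t}\,\E\|y(0)\|^2,
\]
and the rate is less than $\rho$ for large $N$ by (\ref{gain}). \hfill$\Box$

\medskip
\emph{Proof of Lemma \ref{red}.} Choose $q$ with $1<q<\min(\alpha,2)$ and put $\eta=N^{1/q-1}$. We take $q$ so close to $\min(\alpha,2)$ that $\eta^2=o(a_N)$. Note that $\eta^2\ge1/N$. For a scalar or vector process $f$, define
\[
[f]_n=\Big\|\sup_{n\le t\le n+1}\|f(t)\|\Big\|_q,\qquad [f]=\sum_{n=0}^{T-1}[f]_n .
\]
The integer $T$ is finite at first, so that all the quantities below are finite. The constants will not depend on $T$.

We use two estimates. First, if $df=f\,dS_i+b\,dt+\sum_jg_jdB_j$, then
\begin{equation}\label{stab}
[f]\le c\big(\|f(0)\|_q+[b]+[g]\big).
\end{equation}
To see this, write $f=f(n)Z_i/Z_i(n)+f^0$ on $[n,n+1]$, where $f^0$ solves the same equation with $f^0(n)=0$. Apply the Burkholder--Davis--Gundy (BDG) inequality on a fixed number of subintervals, short enough to absorb the term $f^0dS_i$. This gives $[f^0]_n\le c([b]_n+[g]_n)$. Since $\|Z_i(1)\|_q=e^{(q-\alpha)/2}<1$, we obtain
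\[
\|f(n+1)\|_q\le e^{(q-\alpha)/2}\|f(n)\|_q+[f^0]_n,\qquad [f]_n\le c\|f(n)\|_q+[f^0]_n .
\]
Summing over $n$ proves (\ref{stab}). Second, if $g_1,\dots,g_N$ are identically distributed processes, then $\|g\|^q\le\sum_j|g_j|^q$ gives
\begin{equation}\label{exch}
[g/N]\le\eta\,[g_1].
\end{equation}

Apply these estimates to $dy_i=y_idS_i+(\vartheta_N-1)y_idS_i-dm$. They give $[y_i]\le c+c\eta[y_i]$, so $[y_i]\le c$ for large $N$. Next, $e_i=y_i-\hat x_i$ satisfies
\[
de_i=e_idS_i+(\vartheta_N-1)y_idS_i-dm,\qquad \|e_i(0)\|_q=\|m(0)\|_q\le cN^{-1/2},
\]
so $[e_i]\le c\eta$. Finally, $|m(0)-\tilde m(0)|\le c/N$ and
\[
d(m-\tilde m)=\sum_jg_jdB_j,\qquad g_j=\frac1N\big(e_j+(\vartheta_N-1)y_j+\one_{\{j\le n_0\}}\hat x_j\big).
\]
By (\ref{exch}) and $[\hat x_j]\le c$, we have $[g]\le c(\eta^2+1/N)\le c\eta^2$. The BDG inequality and (\ref{stab}) now give
\[
\Big\|\sup_{t\le T}|m-\tilde m|\Big\|_q\le c\eta^2,\qquad [e_i-\tilde e_i]\le c\eta^2\quad(i\le n_0).
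\]
Let $T\to\infty$. Since $x_i-\hat x_i=m+e_i$, both error bounds follow.

The finiteness of $[y_i]$ and $[\tilde e_i]$ for $T=\infty$ implies that $y_i(t)$ and $\tilde e_i(t)$ tend to zero almost surely. By the BDG inequality it also implies that the martingale $m$ is bounded in $L^q$. Hence $m(t)$ converges almost surely, and every $x_i=m+y_i$ has the same limit. \hfill$\Box$

\section{Proof of Lemma \ref{drv}}\label{appB}

Put $L=\log N$, $\epsilon=L^{-1/2}$, $t_0=2L/\alpha^2$ and $\gamma=2/\alpha\in(1,2)$. All agent indices in this appendix exceed $n_0$. The processes
\[
U_j=|v_j|^\alpha=N^{-1}|\zeta_j|^\alpha e^{\alpha B_j(t)-\alpha^2t/2}
\]
are independent nonnegative martingales, and $\sigma^\alpha=(\sum_jU_j^\gamma)^{1/\gamma}\le\sum_jU_j$. Doob's inequality gives
\begin{equation}\label{doob}
\PP\Big(\sup_t\sum_jU_j>R\Big)\le c/R,
\end{equation}
which proves the first claim.

\emph{Step 1: the intensity of the $U_j$.} Let $\varphi_t$ be the density of $\mathcal N(\alpha^2t/2,\alpha^2t)$. By an exponential change of measure, for $f\ge0$,
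\[
\E\sum_jU_j(t)f(\log U_j(t))=\int f(z)\mu_t(z)dz,\qquad
\mu_t(z)=\frac{N-n_0}N\,\E\big[|\zeta|^\alpha\varphi_t(z+L-\alpha\log|\zeta|)\big].
\]
Terms with $\zeta=0$ are read as zero. The resolvent of Brownian motion with drift is
\begin{equation}\label{res}
\int_0^\infty e^{-\lambda t}\varphi_t(x)dt=\frac2{\alpha^2\omega}e^{(x-\omega|x|)/2},\qquad
\omega=\sqrt{1+8\lambda/\alpha^2},\quad\lambda>-\alpha^2/8 .
\end{equation}

If $z\ge\log\epsilon$, the argument $x$ of $\varphi_t$ in $\mu_t(z)$ is at least $L/2$, since $\zeta$ is bounded. For such $x$ we have $\varphi_t(x)\le c\epsilon$ for all $t$: either the variance $\alpha^2t$ is at least $x$, or $x$ is at distance at least $x/2$ from the mean. Together with (\ref{res}) at $\lambda=0$, this gives
\begin{equation}\label{mu1}
\int_0^\infty\mu_t(z)dt=\frac{N-n_0}{N}\,\frac{2\E|\zeta|^\alpha}{\alpha^2},\qquad \sup_t\mu_t(z)\le c\epsilon\qquad(z\ge\log\epsilon).
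\end{equation}

For $\lambda=\pm\epsilon$ we have $(1-\omega)/2=-2\lambda/\alpha^2+O(1/L)$. So (\ref{res}) gives $\int_0^\infty e^{-\lambda(t-t_0)}\varphi_t(x)dt\le ce^{c\epsilon|x-L|}$ for all $x$. Since $|\zeta|^\alpha e^{c\epsilon|\log|\zeta||}$ is uniformly bounded for large $N$, we get
\begin{equation}\label{mu2}
\int_0^\infty e^{\epsilon|t-t_0|}\mu_t(z)dt\le ce^{c\epsilon|z|}\qquad(z\in\mathbb R).
\end{equation}

\emph{Step 2: splitting by size.} Define
\begin{align*}
A_0&=\sum_jU_j\one_{\{\epsilon<U_j\le1\}},& A_1&=\Big(\sum_jU_j^\gamma\one_{\{U_j\le\epsilon\}}\Big)^{1/\gamma},\\
A_2&=\sum_jU_j\one_{\{U_j>1\}},& A_3&=\sum_{j\ne j'}U_j\one_{\{\epsilon<U_j\le U_{j'}\}} .
\end{align*}
With $U^*=\max_jU_j$, we have
\begin{equation}\label{sand}
A_0-A_3\le U^*\le\sigma^\alpha\le A_0+A_1+A_2 .
\end{equation}
We show that $\int_0^\infty A_l\,dt=O_P(1)$ for $l=1,2,3$.

Let $H(t)=\E A_1(t)^\gamma=\int_{-\infty}^{\log\epsilon}e^{(\gamma-1)z}\mu_t(z)dz$. By (\ref{mu2}), $\int_0^\infty e^{\epsilon|t-t_0|}H(t)dt\le c\epsilon^{\gamma-1}$. Jensen's and H\"older's inequalities yield
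\[
\E\int_0^\infty A_1dt\le\int_0^\infty H^{1/\gamma}dt
\le(c\epsilon^{\gamma-1})^{1/\gamma}\Big(\int_{\mathbb R}e^{-\epsilon|t-t_0|/(\gamma-1)}dt\Big)^{1-1/\gamma}\le c .
\]
By (\ref{mu1}), $\E\int_0^\infty\sum_jU_j\one_{\{1<U_j\le R\}}dt\le c\log R$. Together with (\ref{doob}), this handles $A_2$. By independence and (\ref{mu1}),
\[
\E A_3(t)\le\int_{\log\epsilon}^\infty\mu_t(z)\int_z^\infty e^{-z'}\mu_t(z')dz'\,dz\le c\epsilon\int_{\log\epsilon}^\infty e^{-z}\mu_t(z)dz .
\]
Using (\ref{mu1}) again, $\E\int_0^\infty A_3dt\le c$.

Now $\delta=1-(U^*/\sigma^\alpha)^\gamma\le\gamma(1-U^*/\sigma^\alpha)$. By (\ref{sand}), $\sigma^\alpha\delta\le\gamma(A_1+A_2+A_3)$, which proves the second claim.

\emph{Step 3: the main term.} Write $\int_0^\infty A_0dt=\sum_jY_j$, where the variables $Y_j=\int_0^\infty U_j\one_{\{\epsilon<U_j\le1\}}dt$ are independent. Since $\log(1/\epsilon)=\ell/2$, (\ref{mu1}) gives
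\[
\sum_j\E Y_j=\frac{N-n_0}N\,\frac{\E|\zeta|^\alpha}{\alpha^2}\,\ell .
\]
If $U_j$ is started from $u\in(0,1]$, then (\ref{res}) at $\lambda=0$ bounds the expectation of $Y_j$ by $2\alpha^{-2}u(1+\log(1/u))\le2$. The Markov property therefore gives $\E Y_j^2\le4\E Y_j$. The variance of $\sum_jY_j$ is thus at most $c\ell$, and the third claim follows from (\ref{sand}). \hfill$\Box$

\section{Proof of Lemma \ref{avg}}\label{appC}

Fix $i\le n_0$ and write $X=X_i$. Put $\xi=X/\sigma$, $w_j=v_j/\sigma$ and $s_l=\sum_jw_j^l$, where sums run over $j>n_0$. Thus $s_2=1$, $|s_3|\le1$ and $0\le s_4\le1$.

\emph{Step 1: It\^o calculus.} From $dv_j=v_jdS_j$ and (\ref{X}),
\begin{align}
d\sigma^\alpha&=\sigma^\alpha\Big[\frac{1-\beta^2}2(1-s_4)dt+\alpha\sum_jw_j^2dB_j\Big],\label{dsig}\\
d\xi&=\Big[\frac{3s_4-1}2\,\xi+s_3\Big]dt+\xi\,dB_i-\sum_j(w_j+\xi w_j^2)dB_j,\label{dxi}\\
ds_3&=\Big[\frac{3+15s_4}2\,s_3-9s_5\Big]dt+3\sum_j(w_j^3-s_3w_j^2)dB_j.\label{ds3}
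\end{align}
Consequently, for $f\in C^2(\mathbb R)$, the drift of $\sigma^\alpha f(\xi)$ is
\begin{equation}\label{gen}
\sigma^\alpha\big[\mathcal Af+s_3\mathcal Bf+(1-s_4)\mathcal Cf\big](\xi),
\end{equation}
where
\[
\mathcal Af=\big(\tfrac12+\xi^2\big)f''-\beta\xi f',\qquad \mathcal Bf=\xi f''-\beta f',\qquad
\mathcal Cf=-\tfrac12\xi^2f''+\big(\beta-\tfrac12\big)\xi f'+\tfrac{1-\beta^2}2f .
\]
Away from zero, $\mathcal A|\xi|^\alpha=\frac{\alpha\beta}2|\xi|^{\alpha-2}$ and $\mathcal B|\xi|^\alpha=\mathcal C|\xi|^\alpha=0$.

Let $\varsigma=\pm1$ be the sign of a coordinate of $w$ of largest modulus. This coordinate is $\varsigma+O(\delta)$, and the squares of the others sum to $\delta$. Hence $s_l=\varsigma^l+O(\delta)$ for $l=3,4,5$. It follows that
\begin{equation}\label{small}
(1-s_4)+(1-s_3^2)+\Big|\frac{3+15s_4}2\,s_3-9s_5\Big|+\sum_j|w_j^3-s_3w_j^2|\le c\delta .
\end{equation}

\emph{Step 2: an a priori bound.} Let $f_0(\xi)=\sqrt{1+\xi^2}$ and $g_0=\sigma^\alpha f_0(\xi)=\sigma^\beta\sqrt{\sigma^2+X^2}$. Uniformly in $\xi$,
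\[
\mathcal Af_0=-\beta f_0+O(1),\qquad \mathcal Bf_0=O(1),\qquad \mathcal Cf_0=(\beta-\beta^2/2)f_0+O(1).
\]
By (\ref{gen}), the drift of $g_0$ is at most $-\frac{\beta^2}2g_0+c\sigma^\alpha$. Also $g_0(0)=O_P(1)$. Applying (\ref{len}) to $g_0+\frac{\beta^2}2\int_0^tg_0ds$ and using Lemma \ref{drv}, we obtain
\begin{equation}\label{apri}
\int_0^\infty g_0\,dt=O_P(\ell).
\end{equation}

\emph{Step 3: the test function.} We construct a smooth $\phi$, close to $|\xi|^\alpha$, for which $(\mathcal A+\mathcal B)\phi$ is a constant. Put
\[
Q(\xi)=1+2\xi+2\xi^2,\qquad H(\xi)=Q(\xi)^{\beta/2}e^{\beta\arctan(2\xi+1)} .
\]
Then $H'/H=2\beta(1+\xi)/Q$, so $(\mathcal A+\mathcal B)f=\frac12QH\,(f'/H)'$. As $\xi\to\pm\infty$, the function $(|\xi|^\alpha)'/H$ tends to $\pm\alpha2^{-\beta/2}e^{\mp\pi\beta/2}$. Define $\kappa$ by
\[
2\kappa\int_{\mathbb R}\frac{d\xi}{QH}=\alpha\,2^{1-\beta/2}\cosh(\pi\beta/2).
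\]
The right side is the difference of the two limits. So there is a smooth $\phi$ with $\phi(0)=0$ and $(\phi'/H)'=2\kappa/(QH)$ such that $\phi'/H$ has the same two limits. It satisfies $(\mathcal A+\mathcal B)\phi=\kappa$.

The substitution $2\xi+1=\tan\theta$ and Cauchy's beta integral give
\[
\int_{\mathbb R}\frac{d\xi}{QH}=2^{\beta/2}\int_{-\pi/2}^{\pi/2}(\cos\theta)^\beta e^{-\beta\theta}d\theta
=\frac{2^{-\beta/2}\,\pi\,\Gamma(1+\beta)}{|\Gamma(1+\frac{1+\mathrm i}2\beta)|^2}.
\]
Comparing with (\ref{K}), we find $\kappa=\alpha^2K_\alpha$.

Let $\chi=\phi-|\xi|^\alpha$, a $C^1$ function. The ratio $\chi'/H$ vanishes at $\pm\infty$, and its derivative is $(2\kappa-\alpha\beta|\xi|^{\alpha-2})/(QH)$. Since $H$ is comparable to $(1+|\xi|)^\beta$, integration from $\pm\infty$ gives $|\chi'|\le c/(1+|\xi|)$. The differential equation then bounds $\xi^2\chi''$, and $\chi$ grows at most logarithmically. In particular,
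\begin{equation}\label{chi}
|\chi|+(1+|\xi|)|\chi'|+\xi^2|\chi''|\le c\sqrt{f_0}\qquad(\xi\ne0).
\end{equation}

Denote even and odd parts by the subscripts $e$ and $o$. The function $\phi_o=\chi_o$ is smooth, so (\ref{chi}) bounds $\mathcal B\phi_o$, $\mathcal C\phi_o$ and $\mathcal C\phi_e=\mathcal C\chi_e$ by $c\sqrt{f_0}$. The operator $\mathcal A$ preserves parity and $\mathcal B$ reverses it. Therefore
\begin{equation}\label{parity}
\mathcal A\phi_e+\mathcal B\phi_o=\kappa,\qquad \mathcal A\phi_o+\mathcal B\phi_e=0 .
\end{equation}

\emph{Step 4: averaging.} Consider
\[
G=\sigma^\alpha\big[\phi_e(\xi)+s_3\phi_o(\xi)\big],\qquad g=G-|X|^\alpha=\sigma^\alpha\big[\chi_e(\xi)+s_3\chi_o(\xi)\big].
\]
By (\ref{gen}) and (\ref{parity}), the drift of $G$ is
\[
\sigma^\alpha\big[\kappa-(1-s_3^2)\mathcal B\phi_o+(1-s_4)(\mathcal C\phi_e+s_3\mathcal C\phi_o)\big]
\]
plus two further terms. One is $\sigma^\alpha\phi_o(\xi)$ times the drift of $s_3$. The other is the covariation rate of $s_3$ and $\sigma^\alpha\phi_o(\xi)$. By (\ref{dsig}), (\ref{dxi}) and (\ref{chi}), the diffusion vectors of $\sigma^\alpha\chi_e(\xi)$ and $\sigma^\alpha\chi_o(\xi)$ have norm at most $c\sigma^\alpha\sqrt{f_0}$. In view of (\ref{ds3}) and (\ref{small}), the drift of $G$ equals $\kappa\sigma^\alpha+\mathcal R$ with $|\mathcal R|\le c\sigma^\alpha\delta\sqrt{f_0}$.

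Subtracting (\ref{I}), we obtain
\begin{equation}\label{last}
g(t)-g(0)=\kappa\int_0^t\sigma^\alpha ds-I_i(t)+\int_0^t\mathcal R\,ds+\mathcal M(t),
\end{equation}
where $\mathcal M$ is a continuous local martingale starting at $0$, with $d\langle\mathcal M\rangle\le c\sigma^\alpha g_0\,dt$. By Lemma \ref{drv} and (\ref{apri}), $\langle\mathcal M\rangle_\infty=O_P(\ell)$, so $\sup_t|\mathcal M|=O_P(\sqrt\ell)$ by (\ref{len}). The Cauchy--Schwarz inequality and $\delta\le1$ give
\[
\int_0^\infty|\mathcal R|dt\le c\Big(\int_0^\infty\sigma^\alpha\delta\,dt\Big)^{1/2}\Big(\int_0^\infty g_0\,dt\Big)^{1/2}=O_P(\sqrt\ell).
\]
Finally, $|g|\le cg_0$. Hence $g(0)=O_P(1)$, and $g(t)\to0$ almost surely as $t\to\infty$. Letting $t\to\infty$ in (\ref{last}) and using Lemma \ref{drv},
\[
I_i(\infty)=\alpha^2K_\alpha\int_0^\infty\sigma^\alpha dt+O_P(\sqrt\ell)=K_\alpha\E|\zeta|^\alpha\,\ell+O_P(\sqrt\ell).
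\]
This is the claim. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BH26} E. Bayraktar and H. Horikawa. Quantitative convergence rates for extended mean field games with volatility control. arXiv:2601.07028, 2026.

\bibitem{BM00} J.-P. Bouchaud and M. M\'ezard. Wealth condensation in a simple model of economy. \emph{Physica A}, 282:536--545, 2000.

\bibitem{CDLL19} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CFS15} R. Carmona, J.-P. Fouque, and L.-H. Sun. Mean field games and systemic risk. \emph{Commun. Math. Sci.}, 13:911--933, 2015.

\bibitem{CR24} M. Cirant and D. F. Redaelli. Some remarks on linear-quadratic closed-loop games with many players. arXiv:2401.06534, 2024.

\bibitem{CS24} W. Cong and J. Shi. Direct approach of indefinite linear-quadratic mean field games. arXiv:2404.05166, 2024.

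\bibitem{HRRV89} L. de Haan, S. I. Resnick, H. Rootz\'en, and C. G. de Vries. Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. \emph{Stochastic Process. Appl.}, 32:213--224, 1989.

\bibitem{DLR19} F. Delarue, D. Lacker, and K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. \emph{Electron. J. Probab.}, 24, 2019.

\bibitem{D90} D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.}, pages 39--79, 1990.

\bibitem{F71} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem{GHKV25} N. Gerber, F. Hoffmann, D. Kim, and U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv preprint, 2025.

\bibitem{G91} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1:126--166, 1991.

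\bibitem{HCM07} M. Huang, P. E. Caines, and R. P. Malham\'e. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Trans. Automat. Control}, 52:1560--1571, 2007.

\bibitem{K09} Z. Kabluchko. Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

\bibitem{K84} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{L77} E. Lenglart. Relation de domination entre deux processus. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 13:171--179, 1977.

\bibitem{LWZ14} T. Li, F. Wu, and J.-F. Zhang. Multi-agent consensus with relative-state-dependent measurement noises. arXiv:1306.5044, 2013.

\bibitem{NL13} Y.-H. Ni and X. Li. Consensus seeking in multi-agent systems with multiplicative measurement noises. arXiv:1302.6685, 2013.

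\bibitem{S55} C.-O. Segerdahl. When does ruin occur in the collective theory of risk? \emph{Skand. Aktuarietidskr.}, 38:22--36, 1955.

\bibitem{VLP21} D. Velasco, J. M. L\'opez, and D. Paz\'o. Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps. arXiv:2110.01949, 2021.

\bibitem{WNZ19} B.-C. Wang, Y.-H. Ni, and H. Zhang. Mean field games for multi-agent systems with multiplicative noises. arXiv:1906.03177, 2019.

\end{thebibliography}

\end{document}
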